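# Exact continuous relaxation of simultaneously sparse and low-rank optimization problems: a threshold at rank three and the critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether counting penalties on the same variable can be relaxed one at a time without changing the optimal value or the global minimizers. The variable is a real matrix, the loss is locally Lipschitz and coercive, and the penalties are the $\ell_0$ norm, the row $\ell_{2,0}$ norm and the rank. With small caps, the Capped-$\ell_1$ relaxation is exact if the $\ell_0$ term or the rank term is absent, or if all minimizers have rank at most two. When both terms are present, a capped penalty is exact for all sizes and all such losses if and only if it tends to zero more slowly than every power. In particular, Capped-$\ell_1$, Capped-$\ell_p$, SCAD and MCP all fail for large matrices. They fail already for least squares denoising, on an open set of data, with minimizers of rank three. For large $n\times n$ problems with minimizers of rank at most $r$, the critical exponent of the Capped-$\ell_p$ relaxation is $2^{-\Theta(nr)}$ when $3\le r\le n^{1-\varepsilon}$ and $\varepsilon>0$ is fixed. For larger $r$, we determine its logarithm within a factor $O(\log^2 n)$.

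**Keywords** Sparse and low-rank optimization; continuous exact relaxation; Capped-$\ell_1$ penalty; error bound; Łojasiewicz exponent

**MSC(2010)** 90C26 · 90C46 · 14P10

## 1 Introduction

Sparse optimization describes structure by counting nonzero entries, nonzero groups or nonzero singular values. These counts are discontinuous, so they are often replaced by continuous capped functions. The replacement is called *exact* if it preserves the optimal value and the set of global minimizers.

Wu, Peng and Zhang [18] studied the objective $f(\mathbf x,\mathbf y)+\lambda_1\|\mathbf x\|_0+\lambda_2\|\mathbf y\|_{2,0}$. Under a uniform bound on $\nabla f$, they proved that replacing each count by its own Capped-$\ell_1$ function is exact. They also pointed to the model in which $\mathbf x$ and $\mathbf y$ coincide. This raises a general question: does exactness survive when several counts act on the same variable?

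We answer it for the three standard counts. Consider

$$\min_{X\in\mathbb R^{m\times n}} F(X):=f(X)+\lambda_1\|X\|_0+\lambda_2\|X\|_{2,0}+\lambda_3\operatorname{rank}X, \tag{1.1}$$

where $f$ is locally Lipschitz and coercive, $\lambda_1,\lambda_2,\lambda_3\ge0$, and $\|X\|_{2,0}$ is the number of nonzero rows. The case $\lambda_1,\lambda_3>0$ models simultaneously sparse and low-rank matrices [13, 15].

A *capped penalty* is a continuous nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, $\varphi>0$ on $(0,1)$ and $\varphi=1$ on $[1,\infty)$. For positive caps $\alpha=(\alpha_1,\alpha_2,\alpha_3)$, the relaxation is

$$\min_X F_\alpha(X):=f(X)+\lambda_1\sum_{i,j}\varphi\Big(\frac{|X_{ij}|}{\alpha_1}\Big)+\lambda_2\sum_i\varphi\Big(\frac{\|X_{i\cdot}\|}{\alpha_2}\Big)+\lambda_3\sum_i\varphi\Big(\frac{\sigma_i(X)}{\alpha_3}\Big). \tag{1.2}$$

We call it *eventually exact* if it is exact whenever all three caps are small enough. The answer depends on the *order*

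$$\operatorname{ord}\varphi:=\limsup_{s\downarrow0}\frac{\ln\varphi(s)}{\ln s}.$$

The Capped-$\ell_p$ penalty $\min\{1,s^p\}$ has order $p$. The normalized SCAD and MCP penalties have order one. We prove the following.

1. Capped-$\ell_1$ is eventually exact if $\lambda_1\lambda_3=0$, if $\min\{m,n\}\le3$, or if all minimizers of (1.1) have rank at most two (Theorem 3.3). Neither numerical bound can be raised.
2. If all minimizers have rank at most $r$, every capped penalty of order below $9^{-r(m+n)}$ is eventually exact (Theorem 3.3).
3. Let $\lambda_1,\lambda_3>0$, let $m=n$ be large, and let $3\le r\le n$. There is an open set of denoising problems, with minimizers of rank at most $r$, on which every capped penalty of order above $2^{-c_0nr/\gamma^2}$ fails for every choice of caps (Theorem 5.1). Here $c_0>0$ is absolute and
$$\gamma:=\frac{\log n}{\log(2n/r)}\in[1,\log_2n]. \tag{1.3}$$

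The third statement is the main result. It matches the second, up to the constant in the exponent, whenever $r\le n^{1-\varepsilon}$.

Exact relaxations have been established for the $\ell_0$ norm [3, 8, 16], for group sparsity [14], for their sum [9], and for the rank [19]. The reference [10] treats rank and cardinality in robust principal component analysis, where the two counts concern different matrices. The reference [2] derives exact penalties from error bounds for certain rank constrained sets. Deriving fractional-power exact penalties from Łojasiewicz's inequality is classical [11], and the second statement follows that route.

Mnëv's theorem [12] and its version for schemes [7] show that configurations of points and lines, which correspond to rank three, can have arbitrary singularities. That is the origin of our approach. Such configurations use a new point or line for each arithmetic operation, so an $n\times n$ matrix holds $O(n)$ operations. We need about $nr$ consecutive squarings, a number proportional to the dimension of the set of rank-$r$ matrices. We must also control every zero entry, since $\|X\|_0$ treats each one as a constraint. For the first task we adapt Strassen's selection of products inside a matrix product [17]. For the second we adapt the secret sharing used in private circuits [4].

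Section 2 collects the tools. Section 3 proves the exactness results. Section 4 gives the construction, and Section 5 proves the main theorem. Section 6 concludes.

## 2 Notations and preliminaries

**Notations.** Matrix norms and inner products are those of Frobenius. Write $F=f+\Gamma$, so that $\Gamma$ is the weighted sum of the counts, and put $F^*=\min F$. Both (1.1) and (1.2) have minimizers, and $F_\alpha\le F$.

A *magnitude* is one of the continuous functions $|X_{ij}|$, $\|X_{i\cdot}\|$, $\sigma_i(X)$ whose weight in (1.1) is positive. Given $\bar X$, let $e(X)$ be the sum at $X$ of those magnitudes that vanish at $\bar X$, and put $Z(\bar X)=\{X:e(X)=0\}$. Then $\Gamma\le\Gamma(\bar X)$ on $Z(\bar X)$. If $\lambda_1,\lambda_3>0$, then

$$Z(\bar X)=\{X:\operatorname{supp}X\subseteq\operatorname{supp}\bar X,\ \operatorname{rank}X\le\operatorname{rank}\bar X\}. \tag{2.1}$$

**Definition 2.1** An *error bound with exponent* $p\in(0,1]$ holds at $\bar X$ if, for some $C$, we have $\operatorname{dist}(X,Z(\bar X))\le Ce(X)^p$ for all $X$ near $\bar X$.

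Such a bound implies the bounds with smaller exponents.

**Lemma 2.2** [6] *Let $R:\mathbb R^k\to\mathbb R^l$ be a polynomial map of degree at most two with $R(a)=0$. Then, for some $C$ and all $u$ near $a$,*

$$\operatorname{dist}(u,R^{-1}(0))^{2\cdot9^{k-1}}\le C\|R(u)\|.$$

The next lemma is the rearrangement property of Clos and Beneš networks [1].

**Lemma 2.3** *Every permutation of a product $S_1\times\dots\times S_D$ of finite sets is a composition of $2D-1$ permutations, each of which changes only one coordinate.*

*Proof* Put $S'=S_2\times\dots\times S_D$. For each element, draw an edge from its $S'$ coordinate to that of its image. This gives an $|S_1|$-regular bipartite multigraph, which has a proper edge coloring by $S_1$.

Change the first coordinate of each element to its color. Then change its $S'$ coordinate to the target value, and finally change its first coordinate to the target value. Each step is a permutation. Apply induction to the middle step for all colors at once, always using the coordinates in the order $2,\dots,D,\dots,2$. □

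## 3 Equivalence of problem (1.1) and problem (1.2)

**Lemma 3.1** *Suppose an error bound with exponent $p$ holds at every global minimizer of (1.1). Suppose also that $\varphi(s)\ge\kappa s^p$ for some $\kappa>0$ and all small $s$. Then (1.2) is eventually exact.*

*Proof* It suffices to show that, for small caps, every minimizer $X$ of $F_\alpha$ satisfies $F_\alpha(X)=F(X)$. Indeed, then $F^*\le F(X)=\min F_\alpha\le F^*$, and $F_\alpha\le F$ shows that the two solution sets agree.

Suppose this fails for minimizers $X^k$ with caps $\alpha^k$, where $a_k:=\max_i\alpha_i^k\to0$. Since $f(X^k)\le F^*$, we may assume $X^k\to\bar X$. For large $k$, every magnitude that is positive at $\bar X$ exceeds its cap at $X^k$. Hence

$$F_{\alpha^k}(X^k)=f(X^k)+\Gamma(\bar X)+\delta_k\le F^*, \tag{3.1}$$

where $\delta_k\ge0$ is the penalty on the remaining magnitudes. Passing to the limit shows that $\bar X$ minimizes $F$ and that $\delta_k\to0$. The arguments of $\varphi$ in $\delta_k$ therefore tend to zero. Keeping only the largest remaining magnitude gives $\delta_k\ge c\,(e(X^k)/a_k)^p$ with $c>0$.

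Let $Y^k$ be a nearest point of $Z(\bar X)$ to $X^k$. The error bound and the local Lipschitz property give

$$F^*\le f(Y^k)+\Gamma(\bar X)\le f(X^k)+\Gamma(\bar X)+Ce(X^k)^p.$$

By (3.1), $\delta_k\le Ce(X^k)^p$. Since $a_k\to0$, we get $e(X^k)=0$ for large $k$. Then $F_{\alpha^k}(X^k)=F(X^k)$, a contradiction. □

**Lemma 3.2** *Let $r=\operatorname{rank}\bar X$. An error bound with exponent $9^{-r(m+n)}$ holds at $\bar X$. It holds with exponent one if $\lambda_1\lambda_3=0$, if $r=\min\{m,n\}$, or if $r\le2$.*

*Proof* Let $X$ be near $\bar X$ and write $e=e(X)$.

If $\lambda_3=0$ or $r=\min\{m,n\}$, then $Z(\bar X)$ is a coordinate subspace, at distance at most $e$ from $X$.

Let $\lambda_1=0<\lambda_3$. If $\lambda_2>0$, first set to zero the rows that vanish in $\bar X$. Then truncate the singular value decomposition at rank $r$. Truncation preserves zero rows, and singular values are Lipschitz. So we reach $Z(\bar X)$ by a move of size $O(e)$.

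Now let $\lambda_1,\lambda_3>0$. The case $r=0$ is immediate. Otherwise the rank-$r$ truncation of $X$ is within $e$ of $X$. Using a fixed invertible $r\times r$ submatrix, we factor it as $UV$, with $(U,V)$ near a fixed rank factorization $(\bar U,\bar V)$ of $\bar X$. The rows $u_i$ of $U$ and the columns $v_j$ of $V$ satisfy

$$u_iv_j=O(e)\quad\text{whenever }\bar X_{ij}=0. \tag{3.2}$$

These are quadratic expressions in $r(m+n)$ variables. By Lemma 2.2, a change of $(U,V)$ of size $O(e^{p})$, with $p=9^{-r(m+n)}$, makes them all vanish. This proves the first claim.

Let $r\le2$. If row $i$ of $\bar X$ is zero, then $u_iV=O(e)$, so $u_i=O(e)$, and we set $u_i=0$. Treat zero columns in the same way. The remaining vectors are bounded away from zero. For $r=1$, no condition in (3.2) remains.

For $r=2$, join a remaining row $i$ to a remaining column $j$ when $\bar X_{ij}=0$, and take a rooted spanning forest of this graph. Moving away from the roots, project each vector onto the line orthogonal to its updated parent. Each move has size $O(e)$. The vectors lie in a plane, so within a tree all $u_i$ are now parallel and all $v_j$ are orthogonal to them. Thus all expressions in (3.2) vanish. □

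**Theorem 3.3** *Problem (1.2) is eventually exact in each of the following cases.*

(i) *$\varphi(s)\ge\kappa s$ near zero for some $\kappa>0$, and one of three conditions holds: $\lambda_1\lambda_3=0$, or $\min\{m,n\}\le3$, or all minimizers of (1.1) have rank at most two.*

(ii) *All minimizers of (1.1) have rank at most $r$, and $\operatorname{ord}\varphi<9^{-r(m+n)}$.*

*Proof* If $\min\{m,n\}\le3$, every matrix has full rank or rank at most two. If $\operatorname{ord}\varphi<p$, then $\varphi(s)\ge s^p$ for small $s$. Now apply Lemmas 3.1 and 3.2. □

The bounds on size and rank in (i) are sharp, even for convex losses.

**Example 3.4** Let $\lambda_1,\lambda_3>0$ and

$$\bar X=\begin{pmatrix}1&1&1&0\\1&1&0&0\\0&0&1&1\\0&0&1&1\end{pmatrix},\qquad f(X)=\rho\|X-\bar X\|^2-\min\{a(X),b(X)\},$$

where $a$ and $b$ are the determinants of the two diagonal $2\times2$ blocks. The matrix $\bar X$ has rank three, and $f$ is strongly convex for $\rho\ge1$.

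On $Z(\bar X)$ we have $ab=\det X=0$, so $f(X)\ge\rho\|X-\bar X\|^2$. At nearby points outside $Z(\bar X)$, the count $\Gamma$ is larger by at least $\min\{\lambda_1,\lambda_3\}$. Hence $\bar X$ is the unique global minimizer when $\rho$ is large.

Add $t>0$ to the entries $(2,2)$ and $(4,4)$ to obtain $X(t)$. Then $a=b=t$ and $\sigma_4(X(t))=O(t^2)$. For Capped-$\ell_1$ with any caps, $F_\alpha(X(t))\le F^*-t+O(t^2)$, which is below $F^*$ for small $t$.

## 4 A highly degenerate sparse and low-rank matrix

In this section, $Z(\bar X)$ always means the set (2.1).

**Definition 4.1** A *linked system* of width $d$ and size $L$ has at most $L$ unknown real $d\times d$ matrices $z=(z_1,z_2,\dots)$ and at most $L$ *equations* of the form $z_iz_j=z_k$. It may also have any number of *links*, each of the form

$$(z_i)_{ab}=0\qquad\text{or}\qquad(z_i)_{ab}=(z_j)_{ab}.$$

The links define a linear space $\mathcal L$. For $z\in\mathcal L$, let $\operatorname{res}z$ be the list of the differences $z_iz_j-z_k$ over all equations. A *solution* is a point of $\mathcal L$ with $\operatorname{res}z=0$.

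### 4.1 Repeated squaring by matrix products

The standard source of large Łojasiewicz exponents is the chain $x_{\tau+1}=x_\tau^2$; see [5]. We fit about $d^2/4$ steps of such a chain into each matrix product.

**Lemma 4.2** *Let $d\ge1$ and $K\ge2$ be powers of two, and put $q=\lceil d/2\rceil$ and $N=Kq^2$. There is a linked system of width $d$ and size $O(K(1+\log d/\log K))$, with a distinguished entry $x_0$. There is also an analytic map $(t,w)\mapsto z(t,w)\in\mathcal L$, defined near $(0,\mathbf 1)$, such that:*

(i) *the entry $x_0$ of $z(t,w)$ equals $t$, and $\operatorname{res}z(t,w)=O(|t|^{2^N})$;*

(ii) *every solution near $\bar z:=z(0,\mathbf 1)$ equals $z(0,w)$, where $w$ is a fixed list of its entries.*

*Proof* **Step 1: moving entries.** An *array* is a list of $K$ unknown matrices. Its positions are triples $(k,i,j)$, with all indices starting at zero. We use two kinds of stages to pass from an array $Y$ to a new array $Y'$.

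- *Type I* is any permutation of positions that changes only $k$. It is expressed by links.
- *Type II* is $Y'_k=\Pi_kY_k$ for all $k$, or $Y'_k=Y_k\Pi_k$ for all $k$. Each $\Pi_k$ is a new unknown, restricted by links to the support of a chosen permutation matrix.

Call the free entries of all the $\Pi_k$ the *weights* $w$. If the weights are nonzero, each stage permutes the entries and multiplies them by nonzero numbers.

Cut the binary expansions of $i$ and $j$ into digits of at most $\log_2K$ bits. A digit $u$ can be exchanged with an equally long part $v$ of $k$ by three bitwise additions modulo two:

$$v\leftarrow v\oplus u,\qquad u\leftarrow u\oplus v,\qquad v\leftarrow v\oplus u.$$

These stages have types I, II and I. A permutation that changes only $u$ is conjugate, by this exchange, to one of type I. By Lemma 2.3, every permutation of positions is therefore realized, up to nonzero factors, by $O(1+\log d/\log K)$ stages. Each stage adds $O(K)$ unknowns and equations.

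**Step 2: the system.** Let $A$ be an array that is linked to vanish unless $i,j<q$. Denote its entry at $(k,i,j)$ by $x_\tau$, where $\tau=kq^2+iq+j$. Impose the following conditions.

- The array $B$ is obtained from $A$ by a permutation extending $(k,i,j)\mapsto(k,j,i+j)$ for $i,j<q$. Note that $i+j<d$.
- $H_k=A_kB_k$ for every $k$.
- The array $H'$ is obtained from $H$ by a permutation that sends $(k,i,i+j)$, for $i,j<q$, to the position of $x_{\tau+1}$. Here $\tau+1$ is read modulo $N$.
- By links, $H'$ agrees with $A$ at the positions of $x_1,\dots,x_{N-1}$ and vanishes at the position of $x_0$.

Up to nonzero factors, the terms of $(A_kB_k)_{i,i+j}$ are $(A_k)_{il}(A_k)_{i+j-l,l}$. For $l=j$ the term is $x_\tau^2$. For $l>j$ its first factor has index larger than $\tau$, and for $l<j$ its second factor does. So, for nonzero weights, the system reduces to

$$x_{\tau+1}=Q_\tau(x,w)\quad(0\le\tau\le N-2),\qquad Q_{N-1}(x,w)=0. \tag{4.1}$$

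Here $Q_\tau$ is a nonzero multiple of $x_\tau^2$ plus multiples of products $x_sx_u$ with $\max\{s,u\}>\tau$.

**Step 3: exact solutions.** Suppose $x\ne0$, and let $\tau$ be the largest index with $x_\tau\ne0$. Then $Q_\tau\ne0$, which contradicts (4.1). Thus every solution with nonzero weights has all arrays zero, and it is determined by $w$.

**Step 4: approximate solutions.** Put $x_0=t$. At $x=0$, the first $N-1$ equations of (4.1) have identity Jacobian in $x_1,\dots,x_{N-1}$. They therefore have an analytic solution $x(t,w)=O(|t|)$.

Let $\mu_\tau=\max_{s\ge\tau}|x_s|$. The form of the $Q_s$ gives

$$\mu_{\tau+1}\le C\mu_\tau^2+C\mu_0\mu_{\tau+1}.$$

For small $t$, this yields $\mu_{\tau+1}\le2C\mu_\tau^2$. Hence $\mu_\tau=O(|t|^{2^\tau})$ and $Q_{N-1}=O(|t|^{2^N})$.

Compute $B$, $H$ and $H'$ from this $A$. Replace the entry $Q_{N-1}$ of $H'$ by zero, and recompute $H$ and the intermediate arrays backwards from $H'$. The resulting point $z(t,w)$ satisfies all links. It also satisfies all equations, except for one entry of $H_{K-1}=A_{K-1}B_{K-1}$, where the error is $O(|t|^{2^N})$. This proves (i). At $t=0$ all arrays vanish, so Step 3 proves (ii). □

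### 4.2 Encoding a linked system by support and rank

An unintended zero of the encoding matrix would add a constraint, which could destroy the approximate solutions. We prevent this by splitting the unknowns into shares. Any three of the resulting quantities will reveal nothing about $z$ beyond its residual.

**Theorem 4.3** *Let $\bar z$ solve a linked system of width $d$ and size $L$. There is a polynomial map $\Phi(z,y)$ on $\mathcal L\times\mathbb R^h$, for some $h$, whose values are matrices of rank $3d$ with $O(dL)$ rows and columns and no zero row. There are also a point $\bar X=\Phi(\bar z,\bar y)$ and a smooth map $\Psi$, defined on all matrices near $\bar X$, with the following properties.*

(i) *Near $(\bar z,\bar y)$, we have $\Psi(\Phi(z,y))=z$, and the entries of $\Phi(z,y)$ outside $\operatorname{supp}\bar X$ are $O(\|\operatorname{res}z\|)$.*

(ii) *Every $X\in Z(\bar X)$ near $\bar X$ equals $\Lambda_1\Phi(z,y)\Lambda_2$, where $z=\Psi(X)$ is a solution and $\Lambda_1,\Lambda_2$ are diagonal. Moreover, $(\Lambda_1,\Lambda_2,z,y)\to(I,I,\bar z,\bar y)$ as $X\to\bar X$.*

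*Proof* **Step 1: shares and wires.** Write $z=s^1+\dots+s^7$ with *shares* $s^\nu\in\mathcal L$. For each equation, expand

$$z_iz_j-z_k=\sum_{l=1}^{56}\epsilon_lT_l.$$

The $T_l$ are the 49 products $s_i^\nu s_j^{\nu'}$, with $\epsilon_l=1$, and the 7 matrices $s_k^\nu$, with $\epsilon_l=-1$.

For each equation separately, introduce $d\times d$ matrices $R_{c,l}$ for $1\le c\le4$ and $l$ modulo 56. Put

$$S_{c,l}=R_{c,l}-R_{c,l-1},\qquad P_{c,l}=S_{1,l}+\dots+S_{c,l},$$

and require

$$P_{4,l}=\epsilon_lT_l \tag{4.2}$$

for $1\le l\le55$. Since $\sum_lP_{4,l}=0$, relation (4.2) also holds for $l=56$ exactly when $z_iz_j=z_k$.

Let $y$ consist of $s^1,\dots,s^6$ and, for every equation, of $R_{4,0}$ and all $R_{c,l}$ with $c\le3$. These can be chosen freely. Together with $z$, they determine everything else polynomially.

Call the following matrices *wires*: the $s_i^\nu$, $T_l$, $R_{c,l}$, $S_{c,l}$ and $P_{c,l}$, the zero matrix $O$, and the identity $I$. There are $O(L)$ wires. The definitions of the products, differences and partial sums, together with (4.2) for all 56 indices, can be written as $O(L)$ *relations* of the forms

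$$W+W'=W''\qquad\text{and}\qquad WW'=W''.$$

All relations hold when $z$ is a solution.

**Step 2: any three wires can be reproduced over $\bar z$.** Fix $(z,y)$ and three wires. We claim that, for some $y'$, their values at $(\bar z,y')$ and at $(z,y)$ differ by at most $\|\operatorname{res}z\|$ each.

Say that $s_i^\nu$ uses the index $\nu$. Say that $T_l$, $S_{c,l}$ and $P_{c,l}$ use the share indices that occur in $T_l$. The three wires use at most six indices, so some $\nu$ is unused. There is also a $c$ such that none of the three is a wire $R_{c,l}$.

Add $\bar z-z\in\mathcal L$ to $s^\nu$, and let $\delta T_l$ be the resulting changes in the terms. For each equation, add $\sum_{j\le l}\epsilon_j\delta T_j$ to $R_{c,l}$ for $1\le l\le55$. This preserves (4.2) for these $l$, so the new values come from a point $(\bar z,y')$.

For $l\le55$, the wire $S_{c,l}$ changes by $\epsilon_l\delta T_l$. For $l=56$, it changes by $\epsilon_l\delta T_l+(z_iz_j-z_k)$. If one of our three wires is $T_l$, $S_{c',l}$ or $P_{c',l}$, then $\delta T_l=0$. Any share or $R$-wire among the three is unchanged. The claim follows.

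**Step 3: the matrix.** We use a block version of von Staudt's constructions for sums and products. Let $U$ have the block row $(0,0,I)$ and, for every wire $W$, the block rows

$$(I,0,-W),\quad(0,I,-W),\quad(I,I,-W),\quad(I,-W,0). \tag{4.3}$$

Let $V$ have the block columns $(I;0;0)$, $(0;I;0)$ and $(I;-I;0)$. Let it also have the following block columns $[W,W']:=(W;W';I)$:

- $[W,W]$, $[W,I]$ and $[W,O]$ for every wire $W$;
- $[W,W']$ for every relation $W+W'=W''$;
- $[W'',W']$ for every relation $WW'=W''$.

Put $\Phi=UV$. Both factors contain the identity of order $3d$. Call the corresponding rows and columns of $\Phi$ the *frame*. The frame columns form $U$, and the frame rows form $V$. Thus $\Phi$ has rank $3d$, has no zero row, and has the stated size.

Choose $\bar y$ so that every entry of $\Phi(\bar z,\cdot)$ that is not the zero polynomial is nonzero at $\bar y$. An entry outside $\operatorname{supp}\bar X$ then vanishes at every point $(\bar z,y')$. Each entry is a polynomial in at most three wires, one from its row and two from its column. Step 2 therefore gives the estimate in (i).

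For $X$ near $\bar X$, let $(G_1;G_2;G_3)$ and $(J_1;J_2;J_3)$ be the parts of its columns $[I,I]$ and $[W,W]$ that lie in the frame rows. Define

$$\widehat W(X)=G_1^{-1}J_1J_3^{-1}G_3,$$

and let $\Psi(X)$ be the sum of the seven decoded shares. This map is smooth. Since $\widehat W(\Phi(z,y))$ is the value of $W$ at $(z,y)$, statement (i) follows.

**Step 4: decoding.** Let $X\in Z(\bar X)$ be near $\bar X$. Let $U'$ be its frame columns, $V'$ its frame rows, and $\Delta$ their common submatrix. The matrices $\Delta$ and $G=\operatorname{diag}(G_1,G_2,G_3)$ are diagonal and close to the identity. Since $\operatorname{rank}X\le3d$,

$$X=(U'\Delta^{-1}G)(G^{-1}V').$$

These two factors vanish wherever the factors of $\bar X$ vanish. In particular, each identity block has become an invertible diagonal block.

Rescale the rows of the first factor so that the first identity block of each block row is $I$. Rescale the columns of the second factor so that the last block of each $[W,W']$ is $I$, and so that the first nonzero block of the other three block columns is $I$. All scalings tend to the identity as $X\to\bar X$. The rows (4.3) now have the form

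$$(I,0,-a_W),\quad(0,I,-b_W),\quad(I,g_W,-c_W),\quad(I,-e_W,0),$$

with $a_O=b_O=0$. The column $[I,I]$ is $(I;I;I)$, and the column $(I;-I;0)$ has the form $(I;-D;0)$.

We now use zero blocks of $\bar X$, in the following order.

1. The first two kinds of rows show that the column $[W,W']$ is $(a_W;b_{W'};I)$. Hence $a_I=b_I=I$ and $a_W=\widehat W(X)$.
2. The row $(I,-W,0)$ and the column $[W,I]$ give $e_W=a_W$.
3. The row $(I,-I,0)$ and the column $[W,W]$ give $b_W=a_W$.
4. The row $(I,I,-W)$ and the column $[W,O]$ give $c_W=a_W$.
5. The row $(I,I,-I)$ and the column $[O,I]$ give $g_I=I$.
6. The column $(I;-I;0)$ gives $g_WD=I$ for all $W$. Hence $D=I$ and $g_W=I$.

So the normalized factors are $U$ and $V$ with each wire $W$ replaced by $a_W$.

The row $(I,I,-W'')$ and the column $[W,W']$ enforce each relation $W+W'=W''$. The row $(I,-W,0)$ and the column $[W'',W']$ enforce each relation $WW'=W''$. All entries of $W$ and of $W-W'$ occur in $\Phi$, so the decoded shares satisfy every link. Consequently the $a_W$ are the wires of a point $(z,y)$ in which $z=\Psi(X)$ is a solution. They depend continuously on $X$, which proves (ii). □

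## 5 Nonequivalence of problem (1.1) and problem (1.2)

**Theorem 5.1** *There are absolute constants $c_0,n_0>0$ with the following property. Let $m=n\ge n_0$, $3\le r\le n$, $\lambda_1,\lambda_3>0$ and $\lambda_2\ge0$, and define $\gamma$ by (1.3). There are an integer*

$$E\ge2^{c_0nr/\gamma^2}$$

*and a nonempty open set $\mathcal U\subset\mathbb R^{n\times n}$ such that the following hold for every $M\in\mathcal U$, with $f(X)=\frac12\|X-M\|^2$.*

(i) *Every global minimizer of (1.1) has rank at most $r$.*

(ii) *If $\operatorname{ord}\varphi>1/E$, then $\min F_\alpha<F^*$ for every choice of caps.*

(iii) *For Capped-$\ell_1$ with all caps equal to a sufficiently small $a$, we have $F^*-\min F_\alpha\ge c\,a^{1/(E-1)}$, where $c>0$ depends on the instance.*

(iv) *Let $\Theta_1\le\|\cdot\|_0$, $\Theta_2\le\|\cdot\|_{2,0}$ and $\Theta_3\le\operatorname{rank}$ be arbitrary real functions, possibly depending on $M$. If $\Theta_1$ or $\Theta_3$ is locally Hölder continuous with an exponent above $1/E$, then $\inf\,(f+\sum_i\lambda_i\Theta_i)<F^*$.*

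*Proof* **Step 1: parameters.** Lemma 4.2 and Theorem 4.3 give a matrix $\bar X$ of rank $3d$. It has at most $C_0Kd(1+\log d/\log K)$ rows and columns, where $C_0\ge1$ is absolute. Put $n_0=2C_0$.

Suppose $r\ge8C_0\gamma$. Let $K$ be the power of two in $[2n/r,4n/r)$, and let $d$ be the largest power of two not exceeding $r/(8C_0\gamma)$. Then $1+\log d/\log K\le2\gamma$, so $\bar X$ has at most $n$ rows and columns. Also $3d\le r$ and

$$N\ge\frac{Kd^2}{4}\ge\frac{nr}{512C_0^2\gamma^2}.$$

If $r<8C_0\gamma$, take $d=1$ and let $K$ be the largest power of two not exceeding $n/C_0$. Then $N=K\ge n/(2C_0)$, and the same lower bound holds.

Put $E=2^N$. Pad all matrices with zeros to size $n\times n$, and write $Z=Z(\bar X)$.

**Step 2: making $\bar X$ the global minimizer.** Let $g(X)$ be the entry $x_0$ of $\Psi(X)$, and put $G=\nabla g(\bar X)$. By Lemma 4.2(ii) and Theorem 4.3(ii), $g$ vanishes on $Z$ near $\bar X$. Taylor's formula gives

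$$\langle G,X-\bar X\rangle\le C\|X-\bar X\|^2\qquad\text{for }X\in Z\text{ near }\bar X. \tag{5.1}$$

On the other hand, $g(\Phi(z(t,\mathbf 1),\bar y))=t$. The velocity $\bar H$ of this curve at $t=0$ therefore satisfies $\langle G,\bar H\rangle=1$.

Choose a ball of radius $\delta$ about $\bar X$ on which (5.1) holds and on which the positive magnitudes of $\bar X$ stay positive. Require also that $\delta\|G\|<\min\{\lambda_1,\lambda_3\}$. Consider first the loss $\frac\rho2\|X-\bar M\|^2$ with $\bar M=\bar X+G/\rho$. Then

$$F(X)-F(\bar X)=\frac\rho2\|X-\bar X\|^2-\langle G,X-\bar X\rangle+\Gamma(X)-\Gamma(\bar X).$$

For large $\rho$, this is positive at every $X\ne\bar X$:

- at points of the ball in $Z$, by (5.1) and $\Gamma(X)=\Gamma(\bar X)$;
- at the other points of the ball, because $\Gamma(X)-\Gamma(\bar X)\ge\min\{\lambda_1,\lambda_3\}$;
- outside the ball, because the quadratic term dominates.

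Fix such a $\rho$.

**Step 3: nearby data.** Let $M\to\bar M$, and let $X^*$ be any minimizer for the loss $\frac\rho2\|X-M\|^2$. These minimizers are bounded. Comparison with $\bar X$ and lower semicontinuity give $X^*\to\bar X$ and $\limsup\Gamma(X^*)\le\Gamma(\bar X)$. Hence, for $M$ near $\bar M$, every minimizer lies in $Z$ and has the support and rank of $\bar X$.

By Theorem 4.3(ii) and Lemma 4.2(ii), $X^*=\Lambda_1\Phi(z(0,w),y)\Lambda_2$. Define

$$X(t)=\Lambda_1\Phi(z(t,w),y)\Lambda_2.$$

This curve has rank $3d$, and its entries outside $\operatorname{supp}X^*$ are $O(t^E)$. As $M\to\bar M$, its initial velocity tends to $\bar H$, so $\rho\langle X^*-M,\dot X(0)\rangle\to-1$. Thus, for $M$ in an open neighborhood of $\bar M$ and all small $t>0$,

$$f(X(t))\le f(X^*)-t/2. \tag{5.2}$$

Multiplying all matrices by $\sqrt\rho$ leaves the counts unchanged and turns the loss into $\frac12\|X-M\|^2$. Let $\mathcal U$ be the rescaled neighborhood. This proves (i).

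**Step 4: the gap.** Put $a=\min_i\alpha_i$. Every magnitude that vanishes at $X^*$ is $O(t^E)$ at $X(t)$. Every other magnitude contributes at most its weight. By (5.2),

$$F_\alpha(X(t))\le F^*-\frac t2+C\varphi\Big(\frac{Ct^E}{a}\Big) \tag{5.3}$$

for small $t$. Neither $C$ nor the range of $t$ depends on the caps.

Let $1/E<p<\operatorname{ord}\varphi$. There are $s_k\downarrow0$ with $\varphi(s_k)\le s_k^p$. At $t_k=(as_k/C)^{1/E}$, the last term of (5.3) is $O(t_k^{pE})=o(t_k)$. This proves (ii).

For Capped-$\ell_1$, take $t=(a/(4C^2))^{1/(E-1)}$. The right side of (5.3) is then at most $F^*-t/4$, which proves (iii).

For (iv), let $X^\circ(t)$ be $X(t)$ with its entries outside $\operatorname{supp}X^*$ set to zero. The two matrices differ by $O(t^E)$. Neither has more nonzero rows than $X^*$, because the only zero rows of $X^*$ are those of the padding.

If $\Theta_1$ is Hölder continuous as assumed, then

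$$\Theta_1(X(t))\le\Theta_1(X^\circ(t))+o(t)\le\|X^*\|_0+o(t),$$

and we evaluate the objective at $X(t)$. If $\Theta_3$ is, then $\Theta_3(X^\circ(t))\le\operatorname{rank}X^*+o(t)$, and we evaluate it at $X^\circ(t)$. In both cases the value is at most $F^*-t/2+o(t)$. □

**Corollary 5.2** *Let $\lambda_1,\lambda_3>0$. For a capped penalty $\varphi$, the following are equivalent.*

(a) *Problem (1.2) is eventually exact for all sizes and all locally Lipschitz coercive losses.*

(b) *For every loss $\frac12\|X-M\|^2$, of any size, for which the minimizers of (1.1) have rank at most three, some choice of caps makes (1.2) exact.*

(c) *$\operatorname{ord}\varphi=0$.*

*Proof* Clearly (a) implies (b). Theorem 5.1 with $r=3$ and $n\to\infty$ shows that (b) implies (c). Theorem 3.3(ii) shows that (c) implies (a). □

Condition (c) holds for $\varphi(s)=1/(1+\ln(1/s))$ on $(0,1]$. It fails for every semialgebraic capped penalty, since such a function is asymptotic at zero to a multiple of a positive power.

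Fix the weights, with $\lambda_1,\lambda_3>0$. Consider all locally Lipschitz coercive losses on $\mathbb R^{n\times n}$ for which the minimizers of (1.1) have rank at most $r$. The *critical exponent* $p^*(n,r)$ is the supremum of those $p\in(0,1]$ for which Capped-$\ell_p$ is eventually exact for all these losses.

**Corollary 5.3** *If $r\le2$, then $p^*(n,r)=1$. If $n\ge n_0$ and $3\le r\le n$, then*

$$81^{-nr}\le p^*(n,r)\le2^{-c_0nr/\gamma^2}.$$

*In particular, for fixed $\varepsilon>0$, we have $p^*(n,r)=2^{-\Theta(nr)}$ uniformly over $3\le r\le n^{1-\varepsilon}$.*

*Proof* Combine Theorems 3.3 and 5.1, and note that $\gamma\le1/\varepsilon$ when $r\le n^{1-\varepsilon}$. □

## 6 Conclusion

For locally Lipschitz coercive losses and small caps, relaxing each count by Capped-$\ell_1$ is exact for sparsity with row sparsity, and for rank with row sparsity. For sparsity with rank, it is exact when the minimizers have rank at most two, and it can fail from rank three on. In that case, the capped penalties that work in all sizes are precisely those of order zero.

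The negative result holds on a nonempty open set of data. It makes no claim about how often failure occurs under a statistical model. For $r$ proportional to $n$, our bounds on $\log(1/p^*)$ are of orders $n^2/\log^2n$ and $n^2$, and this gap remains open.
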